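# Concise Bidding with a Constant Number of Budgets: 0.828 for Monotone Landscapes and a Tight 1 − 1/e − ε in General

Claude

*Autonomous unpublished manuscript*

In concise bid optimization, an advertiser assigns at most $k$ distinct bids to its keywords so as to maximize value under $r$ budget constraints. For constant $r$ and arbitrary $k$, Asadpour, Bateni, Bhawalkar, and Mirrokni gave a 0.35-approximation.

We improve this guarantee for every constant $r$ and $\epsilon>0$, with landscapes given on an explicit set of bids. For arbitrary landscapes we obtain $1-1/e-\epsilon$, which is optimal up to $\epsilon$ unless P = NP. Our main result goes beyond this barrier. If value and cost are nondecreasing in the bid, we obtain $2\sqrt2-2-\epsilon\approx0.828$. The ratio rises to $10/11-\epsilon$ if the cost per unit of value is also nondecreasing, and to $1-\epsilon$ for concave landscapes. The algorithms are deterministic and violate no constraint.

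Finally, we show that $2\sqrt2-2$ cannot be improved relative to our linear program, and that a 0.954-approximation for monotone landscapes is Unique-Games-hard.

*Key words:* Internet Advertising, Budget Constraints, Concise Bidding, Approximation Algorithms, LP Rounding.

## 1. Introduction

An advertiser with thousands of keywords seldom wants to maintain thousands of bids. Asadpour et al. (2019) model this preference by *concise bidding strategies*: the keywords are grouped into at most $k$ clusters, and each cluster receives one bid. The input describes each keyword by its *landscape*, which gives the value and the $r$ costs that result from each bid.

For constant $r$, they give a polynomial-time approximation scheme (PTAS) when $k$ is constant. Their main theorem is a 0.35-approximation when $k$ is arbitrary. We improve that theorem. We first explain the obstacles, and then summarize our results.

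### 1.1. Motivations and Challenges

**Large and small clusters.** Asadpour et al. handle small clusters by LP rounding, with ratio 0.539, and large clusters by their PTAS. Taking the better solution gives 0.35. They conjecture that the rounding ratio can be raised to $1-1/e$, but this would give only 0.386 overall. A substantially better ratio requires collecting value from both kinds of clusters at once.

**The coverage barrier.** With arbitrary landscapes the problem contains maximum coverage, so $1-1/e$ is a limit. However, a higher bid normally brings more value at more cost. Asadpour et al. state their results for such monotone landscapes, but use monotonicity only to discretize the bids. It is not obvious that monotonicity helps further, since value minus cost can still oscillate arbitrarily as the bid grows.

EXAMPLE 1. Suppose three increasing bids give a keyword the (value, cost) pairs $(1,0)$, $(1,1)$, $(2,1)$. Value minus cost is $1,0,1$, so the keyword behaves like an element covered by the first bid and by the third. To create the second peak, however, the value had to grow from 1 to 2.

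Our analysis rests on this effect. Rounding loses only when different peaks of a keyword compete, and a late peak has enough value to pay for that loss.

### 1.2. Our Results and Techniques

For constant $r$ and $\epsilon>0$, arbitrary $k$, and an explicit set of bids, we give a deterministic polynomial-time $(\alpha-\epsilon)$-approximation (Theorem 1). The constant $\alpha$ depends on the class of landscapes, defined in Section 3.1.

| Landscapes | Previous ratio | Our $\alpha$ | Limits |
|---|---|---|---|
| Arbitrary | 0.35 | $1-1/e\approx0.632$ | optimal unless P = NP |
| Monotone | 0.35 | $2\sqrt2-2\approx0.828$ | tight for our LP; 0.954 is UG-hard |
| Regular (monotone cost per unit of value) | 0.35 | $10/11\approx0.909$ | our LP gives at most 0.91 |
| Unimodal (includes concave) | 0.35 | $1$ | |

Even in the arbitrary case we recover the rounding ratio $1-1/e$ conjectured by Asadpour et al., up to error terms that vanish with their smallness parameter (Corollary 1).

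There are three ingredients. The first is an LP whose variables describe short runs of consecutive chosen bids. After adding a few *separator* bids, we can round it almost without loss between any two adjacent separators. The second is an inequality that charges the remaining loss to the growth of the value landscape. The third is a use of duality that replaces the budgets by a constant number of coverage functions, so that large and small clusters need not be distinguished.

Our contribution is theoretical. The exponent of the running time grows quickly with $r$ and $1/\epsilon$, and we report no experiments.

## 2. Related Work

Feldman et al. (2007) introduced uniform bidding under one budget. Their $1-1/e$ guarantee concerns clicks in generalized second-price auctions, and it is measured against unrestricted bidding. They also observe that clicks, cost, and cost per click are nondecreasing in the bid in these auctions, which motivates our regular class.

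The closest work is that of Asadpour et al. (2019). We use their model and their benchmark, the best strategy with $k$ bids, and our LP extends theirs. We know of no earlier improvement of their ratio.

Without budgets, the problem is the location problem for which Cornuéjols et al. (1977) obtained $1-1/e$. Feige (1998) proved the matching hardness. Kulik et al. (2013) obtain $1-1/e-\epsilon$ for monotone submodular maximization under constantly many knapsack constraints, but the reduction to that problem given by Asadpour et al. has exponential size. Alemán Espinosa et al. (2026) give a constant-factor approximation for $k$-facility location under a different kind of budget, a symmetric norm of the facility loads.

Several of our tools are borrowed. Guessing valuable items and rounding a basic solution goes back to Frieze and Clarke (1984). Chekuri et al. (2010) round several submodular objectives at once by first taking the elements of large marginal value, and Udwani (2018) avoids enumeration in that step under a cardinality constraint. Our Stage iii follows this idea. Har-Peled and Cheng (2021) spend $\epsilon k$ extra objects to split a covering problem on a line, and our separators serve a similar purpose.

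## 3. Preliminaries

Vector inequalities are componentwise. For $\lambda\in\mathbb R^r_{\ge0}$, let $|\lambda|$ be the sum of its components. We write $z^+=\max\{z,0\}$ and $x(A)=\sum_{b\in A}x_b$.

### 3.1. Formal problem definition

We identify the possible bids with their ranks $B=\{1,\dots,m\}$.

PROBLEM 1. The input is an integer $k$, a set $\mathcal K$ of $n$ keywords, $r$ budgets, and rational values $p_{i,b}\ge0$ and cost vectors $c_{i,b}\in\mathbb Q^r_{\ge0}$ for $i\in\mathcal K$ and $b\in B$. Assign at most one bid to each keyword, using at most $k$ distinct bids and respecting all budgets, so as to maximize the total value.

Let OPT be the optimum. A *cluster* is the set of keywords that receive a given bid. We scale every budget to 1. A zero budget is first replaced by a positive number smaller than all positive costs. Put $p_{i,0}=0$ and $c_{i,0}=0$.

DEFINITION 1. An instance is

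- *monotone* if $p_{i,b}$ and $c_{i,b}$ are nondecreasing in $b$ for every $i$;
- *regular* if it is monotone and $c_{i,b}=p_{i,b}\,\rho_{i,b}$ for vectors $\rho_{i,b}\ge0$ that are nondecreasing in $b$;
- *unimodal* if it is monotone and $\{b\in B:p_{i,b}-\lambda\cdot c_{i,b}>\theta\}$ is an interval, possibly empty, for all $i$, $\lambda\ge0$, and $\theta\ge0$.

We set $\alpha=1-1/e$, $2\sqrt2-2$, $10/11$, and $1$ for arbitrary, monotone, regular, and unimodal instances, respectively.

A monotone landscape is *concave* if $c_{i,b}-c_{i,b-1}=(p_{i,b}-p_{i,b-1})\kappa_{i,b}$ for marginal prices $\kappa_{i,b}\ge 0$ that are nondecreasing in $b$. Such a landscape is unimodal. Indeed, the increments of $p_{i,b}-\lambda\cdot c_{i,b}$ are $(p_{i,b}-p_{i,b-1})(1-\lambda\cdot\kappa_{i,b})$, and a positive one never follows a negative one.

Asadpour et al. (2019, Lemma 1) handle a continuum of bids by restricting it to a polynomial-size subset. Such a restriction preserves each of our classes.

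### 3.2. Approach

For $S\subseteq B$, let $F(S)$ be the value of the best fractional assignment to the bids in $S$:

$$F(S)=\max\Big\{\sum_{i,\,b\in S}p_{i,b}x_{i,b}\ :\ \sum_{i,\,b\in S}c_{i,b}x_{i,b}\le\vec1,\quad \sum_{b\in S}x_{i,b}\le1\ \ \forall i,\quad x\ge0\Big\}.$$

We begin with three observations.

**Observation 1: Fractional Assignments Suffice.**

LEMMA 1. *Given $S$, one can find in polynomial time an integral assignment to $S$ that respects the budgets and has value at least $F(S)-r\max_{i,b}p_{i,b}$.*

*Proof of Lemma 1.* Add a slack variable to each constraint. A basic optimal solution has at most $n+r$ positive variables. Each keyword has at least one, counting its slack. Hence at most $r$ keywords have more than one, and all other keywords are integral. Leave those at most $r$ keywords unassigned. □

**Observation 2: Values Can Be Capped.** Replacing each $p_{i,b}$ by $\min\{p_{i,b},\bar p\}$, with $\bar p>0$, preserves each class. Monotonicity is clear. In the regular case, $\rho_{i,b}$ is multiplied by the nondecreasing factor $\max\{1,p_{i,b}/\bar p\}$. In the unimodal case, each interval is intersected with the prefix $\{b:\bar p-\lambda\cdot c_{i,b}>\theta\}$.

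**Observation 3: Budgets Can Be Priced.** LP duality gives

$$F(S)=\min_{\lambda\ge0}\big(|\lambda|+f_\lambda(S)\big),\qquad f_\lambda(S)=\sum_i\max_{b\in S}\,(p_{i,b}-\lambda\cdot c_{i,b})^+,\tag{1}$$

where an empty maximum is zero. With $A_{i,\theta}=\{b\in B:p_{i,b}-\lambda\cdot c_{i,b}>\theta\}$, we have

$$f_\lambda(S)=\sum_i\int_0^\infty\mathbf 1[S\cap A_{i,\theta}\ne\emptyset]\,d\theta.\tag{2}$$

Thus $f_\lambda$ is a nonnegative combination of at most $nm$ indicators of the form $\mathbf 1[S\cap A\neq\emptyset]$. In particular, it is monotone and submodular.

## 4. The Approximation Algorithm

We first state the relaxation and the guarantee of its rounding, and deduce the main theorem. The rounding is then carried out in three stages.

### 4.1. Linear Programming Relaxation

Fix an integer $L\ge1$. A *group* is a nonempty set $C\subseteq B$ with $|C|\le L$. The relaxation $\mathrm{LP}_L$ has nonnegative variables $y_C$, $x_{i,b}$, and $x_{i,b,C}$ for $b\in C$. It maximizes $\sum_{i,b}p_{i,b}x_{i,b}$ subject to

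$$\sum_{i,b}c_{i,b}x_{i,b}\le\vec1,\qquad\sum_bx_{i,b}\le1\quad\forall i,\tag{3}$$

$$x_{i,b}=\sum_{C\ni b}x_{i,b,C}\quad\forall i,b,\qquad\sum_{b\in C}x_{i,b,C}\le y_C\quad\forall i,C,\tag{4}$$

$$\sum_C|C|\,y_C\le k,\qquad\sum_Cy_C\le\lceil k/L\rceil,\tag{5}$$

$$\sum_{C:\ \min C\le b\le\max C}y_C\le1\quad\forall b.\tag{6}$$

To see that this is a relaxation, sort the bids of a solution and cut them into consecutive groups of size $L$, the last possibly smaller. The intervals spanned by these groups are disjoint, which gives (6). The program has polynomial size for constant $L$, and $\mathrm{LP}_1$ is the relaxation of Asadpour et al.

From now on, $\eta\le1/8$ is a positive constant with $1/\eta$ an integer. We take $L=1$ for arbitrary instances and $L=\eta^{-2}$ for the other three classes.

PROPOSITION 1. *There is a constant $K=K(r,\eta)$ such that, if $k\ge K$, any feasible solution of $\mathrm{LP}_L$ of value $v$ can be rounded in deterministic polynomial time to a set $S\subseteq B$ with*

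$$|S|\le(1+3\eta)k\qquad\text{and}\qquad F(S)\ge(\alpha-3\eta)v.$$

This is proved in Section 4.2. It implies our main result.

THEOREM 1. *For all constants $r$ and $\epsilon>0$, Problem 1 has a deterministic polynomial-time $(\alpha-\epsilon)$-approximation. Here $\alpha=1-1/e$ for arbitrary instances, $\alpha=2\sqrt2-2$ for monotone instances, $\alpha=10/11$ for regular instances, and $\alpha=1$ for unimodal instances.*

*Proof of Theorem 1.* Take $\eta\le\epsilon/8$ and $h=r/\eta$. Solutions that assign fewer than $h$ keywords are found by enumeration. Otherwise, by trying all possibilities, guess the set $G$ of the $h$ most valuable (keyword, bid) pairs of an optimal solution. Let $p(G)$ be their total value, and let $\bar p\le\mathrm{OPT}/h$ be their least value. If $\bar p=0$, then $G$ is already optimal.

Form a residual instance by deleting the keywords of $G$, subtracting their costs from the budgets, renormalizing, and capping all values at $\bar p$. By Observation 2, it belongs to the same class. The rest of the optimal solution is feasible for it and has value $\mathrm{OPT}-p(G)$. On this instance, Lemma 1 loses at most $r\bar p\le\eta\,\mathrm{OPT}$.

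If $k<\max\{K,h/\eta\}$, apply Lemma 1 to every set of at most $k$ bids that contains the bids of $G$, and add $G$. The best result has value at least $(1-\eta)\mathrm{OPT}$.

Otherwise, solve $\mathrm{LP}_L$ for the residual instance, apply Proposition 1 and Lemma 1, and add $G$. The assignment respects the budgets and uses at most $(1+3\eta)k+h\le(1+4\eta)k$ bids. Its value is at least

$$p(G)+(\alpha-3\eta)\big(\mathrm{OPT}-p(G)\big)-\eta\,\mathrm{OPT}\ge(\alpha-4\eta)\mathrm{OPT}.$$

Keep only its $k$ most valuable clusters. The result is feasible and has value at least $\frac{\alpha-4\eta}{1+4\eta}\mathrm{OPT}\ge(\alpha-8\eta)\mathrm{OPT}$. □

### 4.2. Rounding the LP

Fix a feasible solution $(x,y)$ of value $v>0$. Stage i defines a random set $R$ of bids. Stage ii bounds $\mathbf E[f_\lambda(R)]$ for each $\lambda$. Stage iii finds a single set that is good for all $\lambda$ simultaneously.

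**Stage i: sampling between separators.** We define a fixed set $D$ and independent random sets $S_I$, each of size at most $L$. We then put $R=D\cup\bigcup_IS_I$.

For arbitrary instances, $D=\emptyset$ and $I$ ranges over the singletons $\{b\}$. The set $S_{\{b\}}$ equals $\{b\}$ with probability $y_{\{b\}}$ and is empty otherwise.

For the other classes, scan the bids in increasing order while summing the weights $\sum_{C:\min C=b}y_C$. Whenever the sum exceeds $\eta$, declare the current bid a *separator* and reset the sum to zero. Let $D$ be the set of separators. A *block* is a maximal interval of bids that contains no separator.

Each block $I$ independently picks at most one of the groups that meet it, choosing $C$ with probability $y_C/(1+\eta)$. It sets $S_I=C\cap I$, or $S_I=\emptyset$ if it picks no group. Write $\hat x=x/(1+\eta)$.

CLAIM 1. *The sampling is well defined, $|D|\le\eta k+1/\eta$, and $\sum_I\mathbf E|S_I|\le k$. Moreover, in the second construction, every keyword $i$ and every subset $A$ of a block $I$ satisfy*

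$$\Pr[S_I\cap A\ne\emptyset]\ge\hat x_i(A).\tag{7}$$

*Proof of Claim 1.* For the first construction this is immediate from (5) and (6). Consider the second. A group that meets $I$ has either $\min C\in I$ or $\min C<\min I\le\max C$. Groups of the first kind have total weight at most $\eta$ by construction. Those of the second kind have total weight at most 1 by (6). So the probabilities sum to at most 1.

By (5), $|D|\le\lceil k/L\rceil/\eta\le\eta k+1/\eta$ and $\sum_I\mathbf E|S_I|\le\sum_C|C|y_C\le k$. Finally, (4) gives $x_i(A)\le\sum_{C:\,C\cap A\ne\emptyset}y_C$, which proves (7). □

**Stage ii: bounding the loss at a fixed price.** The goal of this stage is the following bound.

LEMMA 2. *For every $\lambda\ge0$, we have $|\lambda|+\mathbf E[f_\lambda(R)]\ge\alpha v/(1+\eta)$.*

Independent blocks lose value when several of them hit the same set $A_{i,\theta}$. The next inequality distributes this loss among the blocks, with higher blocks paying more.

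LEMMA 3. *Let $a\ge0$ and $d\ge3-2\sqrt2$ satisfy $\sqrt a+\sqrt{a+d}\ge1$. If $z_1,\dots,z_\nu\ge0$ and $\sum_jz_j\le1$, then*

$$1-\prod_j(1-z_j)\ \ge\ \sum_j\big(1-a-(j-1)d\big)z_j.$$

*Proof of Lemma 3.* Let $\Phi(z)$ be the right side minus the left side, and let $z$ maximize $\Phi$ over the compact domain.

Suppose $z$ has three positive coordinates, with indices $i<j<l$. Then every coordinate is less than 1, so $P=\prod_t(1-z_t)>0$. Mass can be moved in either direction between positive coordinates. Hence the derivative

$$\partial_t\Phi=1-a-(t-1)d-\frac P{1-z_t}$$

is the same for $t=i,j,l$. Since $P/(1-z_l)>P$, it follows that

$$\frac P{1-z_i}>P+2d\qquad\text{and}\qquad\frac P{1-z_j}>P+d.$$

Multiply these inequalities and use $P\le(1-z_i)(1-z_j)$. We obtain

$$P>P^2+3dP+2d^2\ge(3+2\sqrt2)\,dP\ge P,$$

a contradiction.

So $z$ has at most two positive coordinates. Call their values $s$ and $t$ in order of index, padding with zeros at the end if necessary. Then $\Phi(z)\le st-as-(a+d)t$. By $s+t\le1$ and the Cauchy–Schwarz inequality,

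$$as+(a+d)t\ \ge\ \big(as+(a+d)t\big)(t+s)\ \ge\ \big(\sqrt a+\sqrt{a+d}\big)^2st\ \ge\ st.$$

Hence $\Phi(z)\le0$. □

*Proof of Lemma 2.* Consider first an arbitrary instance. Since $y_{\{b\}}\ge x_{i,b}$ and $x_i(B)\le1$, every $A\subseteq B$ satisfies

$$\Pr[R\cap A\ne\emptyset]\ge1-e^{-x_i(A)}\ge(1-1/e)\,x_i(A).$$

By (2) and (3), $\mathbf E[f_\lambda(R)]\ge(1-1/e)(v-|\lambda|)$, which suffices.

For the other classes, fix a keyword and omit its index. Write $u_b=p_b-\lambda\cdot c_b$, so that $u_0=0$. We will show that

$$\mathbf E\Big[\max_{b\in R}u_b^+\Big]\ge\sum_b\hat x_b\big(u_b^+-(1-\alpha)p_b\big).\tag{8}$$

The right side is at least $\sum_b\hat x_b(\alpha p_b-\lambda\cdot c_b)$. Summing (8) over the keywords and using (3) therefore proves the lemma.

The left side of (8) equals $\int_0^\infty\Pr[R\cap A_\theta\ne\emptyset]\,d\theta$. Let $g=\max_{s\in D}u_s^+$. For $\theta<g$, the set $A_\theta$ contains a separator, so it is hit with probability $1\ge\hat x(A_\theta)$.

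For $\theta\ge g$, the set $A_\theta$ contains no separator. Number the blocks that meet it as $1,2,\dots$ from the lowest. For $b\in A_\theta$, let $j(b,\theta)$ be the number of the block containing $b$. Let $a(\theta)$ and $d(\theta)$ satisfy the conditions of Lemma 3. Independence, (7), and Lemma 3 give

$$\Pr[R\cap A_\theta\ne\emptyset]\ge\sum_{b\in A_\theta}\hat x_b\Big(1-a(\theta)-\big(j(b,\theta)-1\big)d(\theta)\Big).$$

Integrating over $\theta$ shows that the left side of (8) is at least $\sum_b\hat x_b(u_b^+-\ell_b)$. Here $\ell_b=0$ if $u_b\le g$, and otherwise

$$\ell_b=\int_g^{u_b}\Big(a(\theta)+\big(j(b,\theta)-1\big)d(\theta)\Big)\,d\theta.\tag{9}$$

*Monotone instances.* Take $a=d=3-2\sqrt2=1-\alpha$. This is admissible, since $\sqrt a+\sqrt{2a}=(\sqrt2-1)(1+\sqrt2)=1$.

Let $\theta\ge g$, and let $t$ be the lowest element of $A_\theta$ in some block. Then $t-1$ is zero, a separator, or a bid of the same block outside $A_\theta$. In each case $u_{t-1}\le\theta<u_t$. Consequently,

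$$j(b,\theta)\le\big|\{t\le b:u_{t-1}\le\theta<u_t\}\big|.$$

Costs and values are nondecreasing, so $(u_t-u_{t-1})^+\le p_t-p_{t-1}$. Thus (9) gives

$$\ell_b\le(1-\alpha)\sum_{t\le b}(u_t-u_{t-1})^+\le(1-\alpha)p_b,$$

and (8) follows.

*Unimodal instances.* For $\theta\ge g$, the set $A_\theta$ is an interval without separators, so it lies in one block. By (7), $\Pr[R\cap A_\theta\ne\emptyset]\ge\hat x(A_\theta)$ for every $\theta\ge0$. Integration gives (8) with $\alpha=1$.

*Regular instances.* Here $a$ and $d$ vary with $\theta$. The calculation is in Appendix B. □

**Stage iii: satisfying all prices at once.** Choose a rational $V$ with $(\alpha-\eta)v\le V\le\alpha v/(1+\eta)$. Let $\Lambda$ consist of the vectors $\lambda\ge0$ with $|\lambda|\le(1+\eta)V$ whose components are multiples of $\eta V/r$. Its size $N$ depends only on $r$ and $\eta$. Put $\delta=\eta^2/(2NL)$.

Start with $H=D$. While some $\lambda\in\Lambda$ and $b\in B$ satisfy

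$$f_\lambda(H)<V\qquad\text{and}\qquad f_\lambda(H\cup\{b\})-f_\lambda(H)>\delta V,$$

add $b$ to $H$. Each $\lambda$ causes at most $1/\delta$ additions, so at the end $|H|\le|D|+N/\delta$. Call $\lambda\in\Lambda$ *active* if $f_\lambda(H)<V$ still holds.

CLAIM 2. *If $k\ge2L/\eta^2$, one can find in deterministic polynomial time an outcome of the sets $S_I$ such that $\sum_I|S_I|\le(1+\eta)k$ and the set $S=H\cup\bigcup_IS_I$ satisfies*

$$|\lambda|+f_\lambda(S)\ge(1-\eta)V\qquad\text{for all }\lambda\in\Lambda.$$

*Proof of Claim 2.* Only active prices need attention. For such a $\lambda$, let $Z_\lambda=f_\lambda(S)$, $\mu_\lambda=\mathbf E[Z_\lambda]$, and $\sigma_\lambda=\max\{V,\mu_\lambda\}$. Since $S\supseteq R$, Lemma 2 gives $\mu_\lambda\ge V-|\lambda|$.

Let $Z_\lambda^{-I}$ be the value obtained when $S_I$ is replaced by $\emptyset$. Submodularity and the stopping rule give $0\le Z_\lambda-Z_\lambda^{-I}\le L\delta V$. Submodularity also gives $\sum_I(Z_\lambda-Z_\lambda^{-I})\le Z_\lambda$.

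We use the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1). It states that a function $Z$ of independent variables satisfies $\mathbf{Var}[Z]\le\sum_I\mathbf E[(Z-Z^{-I})^2]$ whenever each $Z^{-I}$ is a function of the variables other than the $I$-th. Hence

$$\mathbf{Var}[Z_\lambda]\le L\delta V\mu_\lambda\le L\delta\sigma_\lambda^2.$$

Also, $T=\sum_I|S_I|$ has variance at most $L\,\mathbf E[T]\le Lk$. Define

$$\Psi=\frac{(T-\mathbf E[T])^2}{\eta^2k^2}+\sum_{\lambda\text{ active}}\frac{(Z_\lambda-\mu_\lambda)^2}{\eta^2\sigma_\lambda^2}.$$

Then $\mathbf E[\Psi]\le L/(\eta^2k)+NL\delta/\eta^2\le1$.

Fix the sets $S_I$ one at a time, never increasing the conditional expectation of $\Psi$. These expectations can be computed in polynomial time. The moments of $T$ are immediate. By (2), the first two moments of $Z_\lambda$ require only the probabilities that $S$ misses a set $A$, or a union of two such sets. Each of these probabilities factors over the independent sets $S_I$.

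The final outcome has $\Psi\le1$. Therefore $T\le(1+\eta)k$, and every active $\lambda$ satisfies

$$Z_\lambda\ge\mu_\lambda-\eta\sigma_\lambda\ge\min\{\mu_\lambda,V\}-\eta V\ge(1-\eta)V-|\lambda|.\qquad\square$$

**Combining the Analysis of Stages i to iii.** We now prove Proposition 1. Let $K=\max\{2L/\eta^2,\ (1/\eta+N/\delta)/\eta\}$. For $k\ge K$, the set $S$ of Claim 2 satisfies

$$|S|\le\eta k+1/\eta+N/\delta+(1+\eta)k\le(1+3\eta)k.$$

Take any $\lambda\ge0$. If $|\lambda|>V$, then $|\lambda|+f_\lambda(S)>V$. Otherwise, round its components up to obtain $\lambda'\in\Lambda$ with $|\lambda'|\le|\lambda|+\eta V$. Costs are nonnegative, so $f_\lambda\ge f_{\lambda'}$. Hence

$$|\lambda|+f_\lambda(S)\ge|\lambda'|+f_{\lambda'}(S)-\eta V\ge(1-2\eta)V.$$

By (1), $F(S)\ge(1-2\eta)(\alpha-\eta)v\ge(\alpha-3\eta)v$. □

### 4.3. A Note on the Relaxation with Small Clusters

Conjecture 1 of Asadpour et al. concerns $\mathrm{LP}_1$ with additional constraints governed by a small parameter $\epsilon_0$. These include

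$$\sum_ic_{i,b}x_{i,b}\le\epsilon_0\,y_{\{b\}}\vec1\qquad\forall b,\tag{10}$$

and $p^*\le\epsilon_0\mathrm{OPT}$, where $p^*=\max\{p_{i,b}:x_{i,b}>0\}$. They give instances whose integrality gap tends to $1-1/e$, and conjecture that this ratio is attainable. The next statement confirms this up to vanishing error terms. The additive term $r\epsilon_0\mathrm{OPT}$ also occurs in their analysis.

COROLLARY 1. *For all constants $r$ and $\epsilon>0$ there is an $\epsilon_0>0$ with the following property. Given a solution of $\mathrm{LP}_1$ of value $v$ that satisfies (10), one can find in polynomial time a solution of Problem 1 of value at least $(1-1/e-\epsilon)v-rp^*$.*

The proof is in Appendix B.

### 4.4. Upper Bound for the Integrality Gap

Larger groups or a different rounding cannot improve the constant $2\sqrt2-2$ relative to our LP.

PROPOSITION 2. *For every $L$ and $\epsilon>0$, there is a monotone instance with $r=1$ whose optimum is at most $2\sqrt2-2+\epsilon$ times the value of $\mathrm{LP}_L$. The same holds for regular instances with $0.91+\epsilon$. In both cases, each value and cost is at most an $\epsilon$ fraction of the LP value and of the budget, respectively.*

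*Proof of Proposition 2.* Let $J$ and $J'$ be disjoint intervals of bids, with $J$ below $J'$. They divide $B$ into five zones: below $J$, in $J$, between the two, in $J'$, and above $J'$. The keyword $(J,J')$ has the (value, cost) pairs

$$(0,0),\quad(1,0),\quad(1,1),\quad(2,1),\quad(2,2)\tag{11}$$

on these zones. This landscape is monotone, and value minus cost is the indicator of $J\cup J'$.

*The instance.* Fix a rational $t\in(0,1/2]$, let $s=1-t$, and choose a positive integer $U$ with $tU$ integral. The bids form $Q$ consecutive cells of $MU$ bids each, where $M>L$. Let $k=QM$.

Draw $X\in\mathbb Z_Q$ and $\xi,\xi'\in\{1,\dots,W\}$ uniformly and independently. Put $X^-=X+\min\{\xi,\xi'\}$ and $X^+=X+\max\{\xi,\xi'\}$, modulo $Q$. Then draw, independently, a uniform interval $J$ of $sU$ bids in cell $X^-$ and a uniform interval $J'$ of $tU$ bids in cell $X^+$.

Create a keyword $(J,J')$ for each outcome with $|\xi-\xi'|\ge2$ and no wraparound. Let $M$, $W$, and $Q/W$ tend to infinity, so that a $1-o(1)$ fraction of the outcomes is kept. With $n$ keywords, the budget is $tn$. Since $n\to\infty$, single values and costs become negligible.

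*A fractional solution.* Cut each residue class of bids modulo $U$ into consecutive groups of size $L$, the last possibly smaller. Give each group weight $1/U$. This satisfies (5) and (6). A group meets $J\cup J'$ in at most one bid, because both intervals have length at most $U$ and a whole cell separates them. We may therefore assign each keyword $1/U$ of every bid in $J\cup J'$. The cost is $tn$ and the value is $(1+t)n$.

*Integral solutions.* Let $|S|\le k$, and let $\rho_X$ be the number of bids of $S$ in cell $X$, divided by $M-1$. Given the two cells, $S$ hits $J$ with probability at most $s\rho_{X^-}$ and hits $J'$ with probability at most $t\rho_{X^+}$.

Write $\rho=\rho'+\rho''$ with $\rho'=\min\{\rho,1/s\}$. The averages $\mu',\mu''$ of $\rho',\rho''$ satisfy $\mu'+\mu''\le1+o(1)$. Both $X^-$ and $X^+$ are uniform, and

$$\mathbf E[\rho'_{X^-}\rho'_{X^+}]=\mathbf E_X\big[(\mathbf E_\xi\,\rho'_{X+\xi})^2\big]\ge\mu'^2.$$

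Since $0\le1-s\rho'\le1$, the probability that $S$ misses $J\cup J'$ is at least

$$\begin{aligned}\mathbf E\big[(1-s\rho'_{X^-})(1-t\rho'_{X^+})\big]-t\mu''&\ge(1-s\mu')(1-t\mu')-t\mu''\\&\ge st+(s^2+t^2)(1-\mu')-t\mu''\\&\ge st-o(1).\end{aligned}$$

The last step uses $s^2+t^2\ge1/2\ge t$.

The value of a solution is at most its cost plus the number of keywords whose intervals are hit. So $\mathrm{OPT}\le(t+1-st+o(1))n$, and the ratio is at most $1-st/(1+t)+o(1)$. Letting $t$ approach $\sqrt2-1$ gives $2\sqrt2-2$.

*Regular instances.* Replace (11) by $(0,0),(1,0),(1,s),(1/t,s/t),(1/t,1/t)$, and use the budget $sn$. The same fractional solution has value $(1+s)n$. Value minus cost is 1 on $J\cup J'$ and at most $1-s$ elsewhere. So the ratio is at most $1-s^2t/(1+s)+o(1)$, which is $0.91+o(1)$ for $t=2/5$. □

## 5. Conclusion and Future Directions

With a constant number of budgets, the approximation threshold of concise bidding on arbitrary landscapes is $1-1/e$, assuming P ≠ NP. Monotone landscapes allow a ratio of 0.828, regular landscapes allow 0.909, and concave landscapes allow a PTAS for every $k$.

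The threshold for monotone landscapes remains open. Under the Unique Games Conjecture it lies between $2\sqrt2-2$ and 0.954 (Appendix A). By Proposition 2, a better guarantee needs a stronger benchmark than $\mathrm{LP}_L$, and semidefinite programming is a natural candidate. It would also be useful to reach our ratios with running times suitable for real campaigns.

## Appendix A: Reductions from Coverage Problems

PROPOSITION 3. *Let $r=1$. For every $\epsilon>0$, it is NP-hard to approximate Problem 1 within $1-1/e+\epsilon$ on arbitrary instances. It is Unique-Games-hard to approximate it within 0.954 on monotone instances.*

*Proof of Proposition 3.* Maximum $k$-coverage is NP-hard to approximate within $1-1/e+\epsilon$ (Feige 1998). It is the special case of Problem 1 in which bids are sets, keywords are elements, costs are zero, and $p_{i,b}=\mathbf 1[i\in b]$.

For the second statement we use Max-$k$-Vertex-Cover, which asks for $k$ vertices of a multigraph that cover as many edges as possible. Austrin and Stanković (2019, Theorem 1.2) show that it is Unique-Games-hard to approximate within any factor above a constant $\beta\approx0.929$.

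Order the vertices and use them as bids. An edge with endpoints $w<w'$ becomes the keyword (11) with $J=\{w\}$ and $J'=\{w'\}$. A loop uses only the first three zones. Run a 0.954-approximation for this order and its reverse, and for every integer budget from zero to the number of edges.

Suppose the best $k$ vertices cover $M$ edges, and assign each covered edge to a covering endpoint. In one of the two orders, the number $T$ of edges assigned to their $J'$ is at most $M/2$. With budget $T$, the optimum is at least $M+T$. The returned solution then has value minus cost at least

$$0.954(M+T)-T\ge0.931M.$$

Its bids cover at least this many edges, and $0.931>\beta$. □

## Appendix B: Omitted Proofs

*Proof of (8) for regular instances.* We keep the notation of the proof of Lemma 2. Write $u_b=p_b\tau_b$, where $\tau_b=1-\lambda\cdot\rho_b\le1$ is nonincreasing in $b$.

Suppose $b<b'$ lie in different blocks and $u_{b'}>0$. Then $\tau_{b'}>0$, and a separator $s$ between the two bids satisfies $g\ge p_s\tau_s\ge p_b\tau_{b'}$. Multiplying by $p_{b'}$ gives

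$$g\,p_{b'}\ge p_b\,u_{b'}.\tag{12}$$

If $g=0$, then (12) forces all bids with $u_b>0$ into one block. In that case (7) gives (8) without any loss. Otherwise, divide the values and costs of this keyword by $g$. Inequality (8) is homogeneous, so we may assume $g=1$.

For $\theta\ge1$, define

$$\omega_2(\theta)=\max\{4,2\theta\},\qquad\omega_1(\theta)=\Big(\max\big\{1,\sqrt{11}-\sqrt{\omega_2(\theta)}\big\}\Big)^2.$$

On $[1,2]$ we have $\omega_1=15-4\sqrt{11}\in(1.73,1.74)$. On $[2,6-\sqrt{11}]$, an interval of length less than 0.69, the function $\omega_1=11-2\sqrt{22\theta}+2\theta$ is convex and decreases to 1. After that it equals 1.

Take $a=\omega_1/11$ and $d=(\omega_2-\omega_1)/11$. These are admissible in Lemma 3, since $\sqrt{\omega_1}+\sqrt{\omega_2}\ge\sqrt{11}$ and $d\ge2.26/11>3-2\sqrt2$.

Let $\Omega(u)=\int_1^u\omega_1$ and $\Delta(u)=\int_1^u(\omega_2-\omega_1)$. The function $\Delta$ is convex, because its integrand is nondecreasing. We claim that

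$$\Omega(u)+(j-1)\Delta(u)\le u^j\qquad\text{for all }u\ge1\text{ and all integers }j\ge1.\tag{13}$$

There are four cases.

1. If $j=1$, then $\Omega(u)\le(u-1)+0.74+\frac12\cdot0.74\cdot0.69<u$.
2. If $j=2$, the left side is $\int_1^u\omega_2$. It equals $4(u-1)\le u^2$ for $u\le2$, and equals $u^2$ for $u\ge2$.
3. If $j\ge3$ and $u\ge2$, the previous case bounds the left side by $(j-1)u^2\le2^{j-2}u^2\le u^j$.
4. If $j\ge3$ and $u\le2$, the left side is at most $\big(4+2.3(j-2)\big)(u-1)=(2.3j-0.6)(u-1)$. The minimum of $u^j/(u-1)$ over $u>1$ is $j\big(1+\frac1{j-1}\big)^{j-1}$. This equals $6.75>6.3$ for $j=3$, and is at least $64j/27>2.3j$ for $j\ge4$.

Now fix a bid $b$ with $u=u_b>1$. Consider the blocks below that of $b$ which contain a bid $b'$ with $u_{b'}>1$. Choose a maximizer of $u_{b'}$ in each of them, and call these $b_1<\dots<b_\nu$. Put $t_l=\min\{u_{b_l},u\}\in[1,u]$.

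Repeated use of (12), starting from $p_{b_1}\ge u_{b_1}$, gives $p_b\ge u\prod_lt_l$. If $\nu=0$, this is just $p_b\ge u_b$. By (9), $11\ell_b=\Omega(u)+\sum_l\Delta(t_l)$. Therefore

$$p_b-11\ell_b\ \ge\ u\prod_lt_l-\Omega(u)-\sum_l\Delta(t_l).$$

The right side is concave in each $t_l$ separately, so its minimum over $[1,u]^\nu$ is attained at a vertex. At a vertex with $j-1$ coordinates equal to $u$ and the rest equal to 1, it is nonnegative by (13). Hence $\ell_b\le p_b/11$, which proves (8) with $\alpha=10/11$. □

*Proof of Corollary 1.* Set $p_{i,b}=0$ wherever $x_{i,b}=0$, so that the largest value is $p^*$. Take $\eta\le\epsilon/6$, let $K$ be the constant of Proposition 1 for arbitrary instances, and put $\epsilon_0=1/K$.

If $k\ge K$, apply Proposition 1 and Lemma 1, and keep the $k$ most valuable clusters. The value is at least $(1-1/e-6\eta)v-rp^*$.

If $k<K$, make $k$ independent draws, each yielding bid $b$ with probability $y_{\{b\}}/k$ and no bid with the remaining probability. Let $S$ be the set of bids drawn. Keyword $i$ accepts each draw of $b$ independently with probability $x_{i,b}/y_{\{b\}}$, and takes the first draw it accepts.

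Conditioned on the draws, the probabilities of taking each bid form a fractional assignment to $S$. By (10), its cost is at most $k\epsilon_0\le1$ in every dimension. Unconditionally, a given draw is accepted by $i$ with probability at most $1/k$. So $i$ takes $b$ with probability at least

$$\frac{x_{i,b}}k\sum_{t=0}^{k-1}(1-1/k)^t\ge(1-1/e)\,x_{i,b}.$$

Thus $\mathbf E[F(S)]\ge(1-1/e)v$. Since $k<K$, we can try every set of at most $k$ bids and apply Lemma 1 to the best one. □
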